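# The cost of nonnegative tolerances in the Pareto approximate subdifferential composition rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composition rule for the weak Pareto $\varepsilon$-subdifferential of $F+H\circ G$ divides $\varepsilon$ into two parts, one of which need not be nonnegative. We determine how far a tolerance $\delta e$ must be enlarged if both parts are to be nonnegative. The objective space is $\mathbb R^m$, $m\ge2$, and $e$ is interior to the ordering cone. We keep the hypotheses of the rule, with its Moreau–Rockafellar qualification, and assume that $H$ has a strong subgradient at the reference point.

Suppose that the objective exceeds its reference value by at most $Me$. For a simplicial cone, the worst-case enlarged tolerance is exactly $(\delta+\sqrt{\delta^2+M\delta})e$. For every other closed convex pointed cone, it does not tend to zero with $\delta$.

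If instead $G$ has bounded finite-dimensional range and $H$ is single-valued and Lipschitz near the reference point, then order $\delta^{1/2}$ suffices for every cone. Order $\delta^{2/3}$ suffices if the derivative of $H$ is Lipschitz there. Both exponents are sharp.

**Keywords.** Composition rule; Cone-convex set-valued mappings; Lower bounds; Pareto approximate subdifferential; Simplicial cones.

**2020 Mathematics Subject Classification.** 90C29, 90C25, 49J53.

## 1. Introduction

The calculus of approximate subgradients shares a tolerance among the constituents of a mapping. The shares are nonnegative for scalar functions [8], and also for strong subdifferentials in order complete vector lattices [9]. Hence a small total tolerance forces each share to be small.

Exact rules for Pareto approximate subdifferentials were obtained by El Maghri [5, 6], and for a Benson-type subdifferential by Gutiérrez, Huerga, Novo and Thibault [7]. Echchaabaoui and Laghdir treated set-valued sums [3] and compositions [4]. The weak case of [4, Theorem 3.1] reads

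$$\partial^w_\varepsilon(F+H\circ G)(\bar x,\bar y_1+\bar y_2)=\bigcup_{\varepsilon_1+\varepsilon_2=\varepsilon}\ \bigcup_{A\in\partial^s_{\varepsilon_2}H(\bar z,\bar y_2)}\partial^w_{\varepsilon_1}(F+A\circ G)(\bar x,\bar y_1+A\bar z).\tag{1.1}$$

Here $\varepsilon_2$ lies in the ordering cone $K$ and vanishes if $\varepsilon=0$, but $\varepsilon_1$ only has to avoid $-\operatorname{int}K$. Thus (1.1) gives no bound on $\varepsilon_2$. Even for tiny $\varepsilon$, the operator $A$ may be a poor approximate subgradient of $H$.

It is natural to try to improve (1.1) by requiring $\varepsilon_1\in K$, if necessary after enlarging $\varepsilon$. I know of no earlier estimate of the enlargement needed. This paper computes it exactly for simplicial cones and objectives bounded above. For every non-simplicial cone, it gives examples with uniformly bounded objectives in which the enlarged tolerance stays away from zero as $\varepsilon\to0$. These examples satisfy the hypotheses of (1.1), so they limit any strengthening of that rule.

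Section 2 sets up the problem. Section 3 contains the exact bound for simplicial cones and the sharp exponents under Lipschitz assumptions. Section 4 treats non-simplicial cones. Section 5 identifies the lossless case for single-valued $H$ at an interior point of a finite-dimensional domain, and returns to the constrained problems of [4].

## 2. Preliminaries

Let $Y=\mathbb R^m$, $m\ge2$, be ordered by a closed convex pointed cone $K$, and fix $e\in\operatorname{int}K$. The cone is *simplicial* if it is generated by a basis. We use the norm on $Y$ whose unit ball is the order interval $[-e,e]$. With $K^*$ the positive polar cone, put
$$\Delta=\{p\in K^*:\langle p,e\rangle=1\}.$$

Let $X,Z$ be Hausdorff locally convex spaces, with $Z$ ordered by a closed convex pointed cone $Z_+$. Let $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:Z\rightrightarrows Y$ have convex epigraphs, and fix $\bar y_1\in F(\bar x)$, $\bar z\in G(\bar x)$ and $\bar y_2\in H(\bar z)$. A continuous linear operator $B$ belongs to $\partial^s_\varepsilon F(\bar x,\bar y_1)$ if
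$$y-\bar y_1-B(x-\bar x)+\varepsilon\in K\quad\text{for all }(x,y)\in\operatorname{gr}F.$$
It belongs to $\partial^w_\varepsilon F(\bar x,\bar y_1)$ if none of these vectors lies in $-\operatorname{int}K$.

We study one element $B$ of the left side of (1.1) at a time. After translating and replacing $F$ by $F-B$, we may assume that **all reference points and $B$ are zero**. We omit the reference points from the notation and write $\Phi=F+H\circ G$.

A *minorant* is a continuous affine map $a:Z\to Y$ with $H(z)\subset a(z)+K$ for all $z$. Its *gap* is $-a(0)\in K$. Thus $A\in\partial^s_{\varepsilon_2}H$ means that $A-\varepsilon_2$ is a minorant.

**Definition 2.1.** The system $(F,G,H)$ is *admissible* if the following hold.

- **(A1)** $H(z')\subset H(z)+K$ whenever $z\le z'$ in $\operatorname{Im}G+Z_+$.
- **(A2)** $H$ has a continuous selection near some $z_0\in G(\operatorname{dom}F)$.
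- **(A3)** For each $p\in\Delta$, every continuous affine function $\ell\le\inf\langle p,H(\cdot)\rangle$ equals $p\circ a$ for some minorant $a$, which can be taken linear if $\ell(0)=0$.
- **(A4)** $H$ has a linear minorant.

Conditions (A1)–(A3) are the monotonicity, qualification $(\mathrm{MR})_2$ and $w$-regularity assumptions of [4, Theorem 3.1]. We do not need its closedness assumptions, although the examples of Sections 3 and 4 satisfy them. Condition (A4) excludes the trivial obstruction that $\partial^s_{\varepsilon_2}H$ is empty for all small $\varepsilon_2$.

**Definition 2.2.** A tolerance $\varepsilon\in K$ *splits* if $\varepsilon=\varepsilon_1+\varepsilon_2$ with $\varepsilon_1,\varepsilon_2\in K$, and $0\in\partial^w_{\varepsilon_1}(F+A\circ G)$ for some $A\in\partial^s_{\varepsilon_2}H$. Equivalently, some minorant $a$ has gap at most $\varepsilon$ and satisfies
$$\big(F(x)+a(G(x))+\varepsilon\big)\cap-\operatorname{int}K=\emptyset\quad\text{for all }x.\tag{2.1}$$
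The *cost* of the system is $\inf\{t\ge0: te\text{ splits}\}$. For $\delta,M>0$, let $\omega(\delta,M)$ be the supremum of the costs of admissible systems with
$$0\in\partial^w_{\delta e}\Phi,\qquad \operatorname{Im}\Phi\subset Me-K.$$

If $te$ splits, so does $t'e$ for $t'\ge t$. If $t\ge\delta$ and $te$ does not split, then every $\varepsilon_2$ that represents $B=0$ in (1.1) with $\varepsilon=\delta e$ has $\|\varepsilon_2\|>t$.

We shall use the convex set
$$\Omega=\{(y,z):y\in F(x)+K,\ z\in G(x)+Z_+\text{ for some }x\},$$
which contains $(0,0)$.

**Lemma 2.1.** *Under (A1), $0\in\partial^w_\varepsilon\Phi$ if and only if some $p\in\Delta$ satisfies $\langle p,y+u+\varepsilon\rangle\ge0$ for all $(y,z)\in\Omega$ and $u\in H(z)$.*

*Proof.* These vectors $y+u$ form a convex set, which equals $\operatorname{Im}\Phi+K$ by (A1). Separate it from $-\varepsilon-\operatorname{int}K$. ∎

The next lemma is the scalar formula for the conjugate of a sum [12, Section 2.8].

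**Lemma 2.2.** *Let $g_1,\dots,g_n$ be proper convex functions on $Z$, bounded above near a common point of $G(\operatorname{dom}F)$. Let $\lambda$ be continuous and affine, with $\lambda(y,z)+\sum g_j(z)\ge0$ on $\Omega$. Then there are continuous affine $\ell_j\le g_j$ with $\lambda(y,z)+\sum\ell_j(z)\ge0$ on $\Omega$.*

**Lemma 2.3.** *Assume (A2). Let $p\in\Delta$, and let $a$ be a minorant with gap at most $\varepsilon$. If $\langle p,y+a(z)+\varepsilon\rangle\ge0$ for all $(y,z)\in\Omega$ with $z\in\operatorname{dom}H$, then $\varepsilon$ splits.*

*Proof.* Apply Lemma 2.2 to the indicator function of $\operatorname{dom}H$. We obtain an affine $\ell$, nonpositive on $\operatorname{dom}H$, such that
$$\langle p,y+a(z)+\varepsilon\rangle+\ell(z)\ge0\quad\text{on }\Omega.$$
At $(0,0)$ this gives $0\le-\ell(0)\le\kappa:=\langle p,\varepsilon+a(0)\rangle$. Put $u=(\varepsilon+a(0))/\kappa$ if $\kappa>0$, and $u=e$ otherwise. Then $u\in K$ and $\langle p,u\rangle=1$. Hence $a+\ell u$ is a minorant with gap at most $\varepsilon$, and it satisfies (2.1). ∎

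The last lemma is a variant of the classical scalarization of subdifferentials of convex operators (compare [13]).

**Lemma 2.4.** *Let $Z=\mathbb R^k$, and let $U\ni0$ be open, bounded and convex. Suppose that $H=\{h\}$ on $\overline U$, with $h$ Lipschitz. Let $\mathcal T(U)$ be the closed convex hull of the affine tangent maps of $h$ at its differentiability points in $U$.*

(i) *$\mathcal T(U)$ is a compact set of minorants, and at each point of $\overline U$ some member equals $h$.*

(ii) *Let $p\in\Delta$, let $S\subset Y\times Z$ be convex, and let $\lambda$ be affine. If $\max_{a\in\mathcal T(U)}[\lambda(y,z)+\langle p,a(z)\rangle]\ge0$ on $S$, then a single $a$ gives this inequality on all of $S$.*

(iii) *If $\operatorname{dom}H=\overline U$, then (A2)–(A4) hold.*

*Proof.* If $u\in U$ and $y\in H(z)$, then $h(u+s(z-u))\le(1-s)h(u)+sy$ for small $s>0$. So tangent maps are minorants. They form a bounded family, and differentiability points are dense by Rademacher's theorem. This proves (i). Part (ii) is the minimax theorem [11].

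In (iii), condition (A2) holds with $z_0=0$, and (A4) follows from (i). Let $\ell\le p\circ h$ on $\overline U$. By (ii), some $a\in\mathcal T(U)$ has $p\circ a\ge\ell$ on $\overline U$. Then $a+(\ell-p\circ a)e$ is the minorant required in (A3).

If $\ell(0)=0$, use instead the ball of radius $1/n$ in place of $U$. We get $a_n$ with $p\circ a_n\ge\ell$ on that ball. Since $a_n(0)\le0$, this forces $p\circ a_n=\ell$. The slopes of the $a_n$ are bounded and $a_n(0)\to0$, so a subsequence converges to the required linear minorant. ∎

## 3. Composition with nonnegative tolerances

The lower bounds of this section come from one family of examples. Mappings are empty-valued outside their stated domains.

**Lemma 3.1.** *Let $K=\mathbb R^m_+$, $e=(1,\dots,1)$, $X=Z=\mathbb R$, $Z_+=\mathbb R_+$ and $b,c>0$. Let $\varphi:[-1,1]\to\mathbb R_+$ be convex and Lipschitz, with $\varphi(0)=0$. For $x\in[0,1]$ and $z\in[-1,1]$, put*
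$$F(x)=\{-x(c,b,\dots,b)\},\qquad G(x)=\{x\},\qquad H(z)=\{(0,\varphi(z),\dots,\varphi(z))\}.$$
*This system is admissible, and the following hold.*

(i) *If $\varphi(x)-bx\ge-\delta$ for $\delta/c\le x\le1$, then $0\in\partial^w_{\delta e}\Phi$.*

(ii) *If $t<c$ and $\varphi(\tau)+t<b\tau$ for some $\tau\in(0,1]$, then $te$ does not split.*

*Proof.* The function $\varphi$ is nondecreasing on $[0,1]$, which gives (A1). Lemma 2.4 gives (A2)–(A4). For (i), the first component of $\Phi$ is at least $-\delta$ when $x\le\delta/c$, and the second is at least $-\delta$ otherwise.

For (ii), let $a$ be a minorant with gap at most $te$. Then $a_1(1)\le0$, and for $j\ge2$,
$$a_j(1)=\frac{a_j(\tau)-(1-\tau)a_j(0)}{\tau}\le\frac{\varphi(\tau)+t}{\tau}-t<b-t.$$
So (2.1) fails at $x=1$. ∎

**Theorem 3.1.** *If $K$ is simplicial, then for all $\delta,M>0$,*
$$\omega(\delta,M)=\delta+\sqrt{\delta^2+M\delta}.$$

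*Proof.* After a linear change of coordinates, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. Let $t$ be the claimed value, so that $t>\delta$ and $t^2=2\delta t+M\delta$.

*Upper bound.* Take $p$ from Lemma 2.1. Apply Lemma 2.2 to $\inf\langle p,H(\cdot)\rangle$, which is proper by (A4), and then use (A3). This gives a minorant $\tilde a$ with $\langle p,y+\tilde a(z)\rangle\ge-\delta$ on $\Omega$.

We first make the relevant components of the minorant nondecreasing. Put
$$g_j(z)=\inf\{u_j:u\in H(z+Z_+)\}.$$
This function is convex and nondecreasing. By (A1), $g_j\ge\tilde a_j$ on $\operatorname{Im}G+Z_+$. It is finite at $z_0$ and bounded above near $z_0$, hence proper.

Apply Lemma 2.2 to the functions $p_jg_j$ with $p_j>0$. It yields affine functions $a_j\le g_j$ such that
$$\langle p,y+a(z)\rangle\ge-\delta\quad\text{on }\Omega.\tag{3.1}$$
These $a_j$ are nondecreasing, because $g_j\le0$ on $-Z_+$. For $p_j=0$, let $a_j$ be the $j$th component of a linear minorant $A^0$. Then $a$ is a minorant.

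Next we discard the components with a large gap. Put
$$J=\{j:-a_j(0)>t\},\qquad s=\sum_{j\in J}p_j.$$
Evaluating (3.1) at $(0,0)$ gives $s\le\delta/t<1$. Define $p'\in\Delta$ by $p'_j=0$ on $J$ and $p'_j=p_j/(1-s)$ off $J$. Obtain $a'$ from $a$ by replacing its components in $J$ with those of $A^0$. Since the order is componentwise, $a'$ is a minorant. Its gap is at most $te$.

Let $(y,z)\in\Omega$ with $z\in\operatorname{dom}H$. Choose $x$, $y'\in F(x)$ and $z'\in G(x)$ with $y'\le y$ and $z'\le z$. By (A1), $H(z')\ne\emptyset$, so $y'+a(z')\le Me$. Therefore (3.1) gives
$$\langle p',y+a'(z)\rangle\ge\langle p',y'+a(z')\rangle\ge-\frac{\delta+sM}{1-s}\ge-\frac{\delta(t+M)}{t-\delta}=-t.$$
By Lemma 2.3, $te$ splits.

*Lower bound.* Fix $c\in(\delta,t)$ and a small $\tau\in(0,\delta/c)$. In Lemma 3.1 take
$$b=\frac c\tau,\qquad\varphi(z)=\frac{M+b}{1-\tau}(z-\tau)_+.$$
The function $\varphi(x)-bx$ falls linearly from $0$ to $-c$ on $[0,\tau]$, and rises linearly to $M$ on $[\tau,1]$. Thus $\operatorname{Im}\Phi\subset[-ce,Me]$.

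As $\tau\to0$, the value of this function at $\delta/c$ tends to $-c+(M+c)\delta/c$. This exceeds $-\delta$, because $c^2<2\delta c+M\delta$. So for small $\tau$, Lemma 3.1 gives $0\in\partial^w_{\delta e}\Phi$ and cost at least $c$. Let $c\uparrow t$. ∎

For a general cone, metric control of $G$ and $H$ can replace the componentwise argument. The proof trades a radius against an error, as in the Brøndsted–Rockafellar theorem [2].

**Theorem 3.2.** *Let $K$ be arbitrary, $\beta\ge1$ and $\delta,\Lambda,R,r>0$. Consider an admissible system with $Z=(\mathbb R^k,|\cdot|)$ and $0\in\partial^w_{\delta e}\Phi$. Suppose that $|z|\le R$ on $G(\operatorname{dom}F)$, that $H=\{h\}$ on $\{|u|<r\}$, and that*
$$\|Dh(u)u-h(u)\|\le\Lambda|u|^\beta\tag{3.2}$$
*at the differentiability points of this ball.*

(i) *If $\tau:=(\delta R/\Lambda)^{1/(1+\beta)}<\min\{r,R\}$, the cost is at most $\Lambda^{1/(1+\beta)}(R\delta)^{\beta/(1+\beta)}$.*

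(ii) *For $\Lambda=R=r=1$ and every $\delta<1$, some such system has cost at least $\frac12\delta^{\beta/(1+\beta)}$. For $\beta=2$, cost at least $\frac14\delta^{2/3}$ occurs with a quadratic $h$ independent of $\delta$.*

Condition (3.2) holds with $\beta=1$ and $\Lambda=2L$ if $h$ is $L$-Lipschitz. It holds with $\beta=2$ and $\Lambda=L/2$ if $Dh$ is $L$-Lipschitz.

*Proof.* (i) The stated bound is $t=\Lambda\tau^\beta=\delta R/\tau$. Let $U$ be the open ball of radius $\tau$. Lemmas 2.1 and 2.4 give $p\in\Delta$ and $a=A-\varepsilon_2\in\mathcal T(U)$ with
$$\langle p,y+a(z)\rangle\ge-\delta\quad\text{on }\Omega\cap(Y\times\overline U).$$
By (3.2), $0\le\varepsilon_2\le te$. If $y\in F(x)$ and $z\in G(x)$, then $(\tau/R)(y,z)$ belongs to this set. Hence
$$\langle p,y+Az\rangle\ge\frac R\tau\big(\langle p,\varepsilon_2\rangle-\delta\big)\ge\langle p,\varepsilon_2\rangle-t,$$
which gives (2.1) for $te$.

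(ii) First let $K=\mathbb R^2_+$ and $e=(1,1)$. With $\tau=\delta^{1/(1+\beta)}$, apply Lemma 3.1 to
$$\varphi(z)=\tau^{\beta-1}(z-\tau)_+,\qquad b=\tfrac12\tau^{\beta-1},\qquad c=\tfrac12\tau^\beta.$$
Condition (3.2) holds, and $\varphi(x)\ge bx$ for $x\ge2\tau=\delta/c$. The cost is at least $c$. For the quadratic example take $\varphi(z)=z^2$, $b=\delta^{1/3}$ and $c=\delta^{2/3}$, and use the point $b/2$ in Lemma 3.1(ii).

For general $K$, intersect it with a two-dimensional subspace containing $e$ to write $e=k_1+k_2$, with $k_1,k_2$ on the boundary of $K$. Supporting functionals give $p_1,p_2\in\Delta$ with $\langle p_1,k_2\rangle=\langle p_2,k_1\rangle=0$. The maps $\iota(s)=s_1k_1+s_2k_2$ and $\pi=(p_1,p_2)$ preserve the cones, their interiors and the order units, and $\pi\iota$ is the identity.

Replace $(F,H)$ by $(\pi^{-1}F,\iota H)$. Admissibility, (3.2) and $0\in\partial^w_{\delta e}\Phi$ persist. If a minorant $a$ splits $te$ in the new system, then $\pi a$ splits $t(1,1)$ in the old one, because each new set in (2.1) is the full $\pi$-preimage of the old one. So the cost does not decrease. ∎

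## 4. Non-simplicial cones

We now show that, for every other cone, bounds on the objective alone do not force the cost to tend to zero with $\delta$. The construction starts from the failure of the Riesz decomposition property, which classically characterizes non-simplicial cones [1]. We need the following form of it. For $w\in K\setminus\{0\}$ and $y\in K$, put
$$\mu_w(y)=\max\{\alpha:\alpha w\le y\}.$$

**Lemma 4.1.** *If $K$ is not simplicial, there are a unit vector $w$ spanning an exposed ray of $K$ and vectors $v,v'\in K$ such that*
$$w\le v+v',\qquad\mu_w(v)+\mu_w(v')<1.$$

*Proof.* Let $w$ span an exposed ray. The function $\mu_w$ is superadditive and positively homogeneous. It equals $1$ at $w$ and vanishes on all other extreme rays. If it is additive, it extends to a linear functional on $Y$.

If this happened for every exposed ray, these rays would be linearly independent. By Straszewicz's theorem [10, Theorem 18.6], applied to a compact base, they would generate $K$, and $K$ would be simplicial. So $\mu_w(v)+\mu_w(v')<\mu_w(v+v')$ for some such $w$ and some $v,v'\in K$. Rescale $v,v'$ to make the right side equal to $1$. ∎

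The next lemma flattens a $K$-convex map near the origin. One cannot do this by taking a maximum, since $Y$ is not a lattice.

**Lemma 4.2.** *Every positively homogeneous $K$-convex map $S:\mathbb R^2\to K$ is a locally uniform limit of $K$-convex maps $T:\mathbb R^2\to K$, each vanishing near the origin.*

*Proof.* Let $|\cdot|$ be the Euclidean norm, and let $L$ be a Lipschitz constant of $S$. For $0<\eta<1$, put
$$T_1(\xi)=|\xi|^\eta S(\xi)+L\sqrt\eta\,|\xi|^{1+\eta}e.$$
Then $T_1\to S$ locally uniformly as $\eta\to0$. We claim that $T_1$ is $K$-convex.

Fix $p\in\Delta$ and put $f=p\circ S\ge0$. Away from the origin, the distributional Hessian of $|\xi|^\eta f$ is the positive semidefinite measure $|\xi|^\eta D^2f$ plus a matrix-valued function. Write a direction as $d=d_r\xi/|\xi|+d_\perp$, with $d_\perp\perp\xi$. By Euler's identity, the quadratic form of that function at $d$ is, almost everywhere,
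$$2\eta|\xi|^{\eta-1}d_r\langle\nabla f,d_\perp\rangle+\eta|\xi|^{\eta-2}f\,\big(|d_\perp|^2+(1+\eta)d_r^2\big)\ \ge\ -2\eta L|\xi|^{\eta-1}|d_r||d_\perp|.$$
The Hessian of $L\sqrt\eta\,|\xi|^{1+\eta}$ contributes
$$L\sqrt\eta\,(1+\eta)|\xi|^{\eta-1}\big(|d_\perp|^2+\eta d_r^2\big)\ \ge\ 2\eta L|\xi|^{\eta-1}|d_r||d_\perp|.$$
So $p\circ T_1$ is convex on every segment that avoids the origin. By continuity it is convex on $\mathbb R^2$, which proves the claim.

Now fix $\eta$. Choose a smooth $\zeta:\mathbb R^2\to[0,1]$ equal to $0$ for $|\xi|\le2$ and to $1$ for $|\xi|\ge3$. Put
$$N(\xi)=\big(\sqrt{1+|\xi|^2}-\sqrt2\big)_+.$$
This function is convex, vanishes for $|\xi|\le1$, and is at most $|\xi|$. On $1<|\xi|<4$ its Hessian is uniformly positive definite. On the same annulus, the distributional Hessians of $\zeta\,(p\circ T_1)$ are bounded below, uniformly in $p\in\Delta$.

Hence, for large $C$, the map $T_2=\zeta T_1+CNe$ is locally $K$-convex on that annulus. It is also locally $K$-convex on $|\xi|<2$ and on $|\xi|>3$, so it is $K$-convex. For $r>0$, the maps
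$$T(\xi)=r^{1+\eta}T_2(\xi/r)=\zeta(\xi/r)T_1(\xi)+Cr^{1+\eta}N(\xi/r)e$$
are $K$-convex, take values in $K$, and vanish for $|\xi|\le r$. They tend to $T_1$ locally uniformly as $r\to0$. ∎

**Theorem 4.1.** *Let $K$ be non-simplicial. There is $t_0=t_0(K,e)>0$ such that, for every $\delta>0$, some admissible system has cost at least $t_0$ and satisfies*
$$0\in\partial^w_{\delta e}\Phi,\qquad\operatorname{Im}F\subset[-e,e],\qquad\operatorname{Im}(H\circ G)\subset[-3e,0].$$
*One can take $X=\mathbb R^2$, $Z=\mathbb R^4$ ordered by an orthant, $G$ linear on a square, and $H$ single-valued and Lipschitz on a box. Consequently $\omega(\delta,M)\ge t_0M$ for all $\delta,M>0$.*

*Proof.* **Step 1: constants.** Take $w,v,v'$ from Lemma 4.1, and write $\mu=\mu_w$. Let $\Delta_w=\{p\in\Delta:\langle p,w\rangle=0\}$. Each relative interior point $p$ of $\Delta_w$ dominates a positive multiple of a functional exposing $\mathbb R_+w$. It therefore satisfies
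$$K\cap\ker p=\mathbb R_+w.\tag{4.1}$$
Fix such a point $p^*$, and put $V=[-e,e]\cap\ker p^*$. Choose $\theta\in(0,1)$ so small that
$$\mu(v+\theta e)+\mu(v'+\theta e)+\theta\mu(e)<1,\tag{4.2}$$
and so that (4.1) holds for every $p\in\Delta_w$ with $p\ge-\theta$ on $V$.

The first requirement can be met because $K$ is closed, so that $\mu(y+\theta e)\downarrow\mu(y)$ as $\theta\downarrow0$. The second can be met because $Y=\mathbb Re\oplus\ker p^*$, so that such a $p$ is within $O(\theta)$ of $p^*$. Set $t_0=\theta/2$.

**Step 2: the system.** Define
$$S(\xi)=(\xi_1-\xi_2)v+(\xi_2-\xi_1)_+(v+v'-w)+\max\{0,\xi_2,\xi_2-\xi_1\}\,w.$$
This map is $K$-convex and positively homogeneous. It takes values in $K$, since it also equals
$$(\xi_1-\xi_2)_+v+(\xi_2-\xi_1)_+v'+\big(\max\{0,\xi_2,\xi_2-\xi_1\}-(\xi_2-\xi_1)_+\big)w.$$
With $\bar\xi=(1,1)$, we have $S(2,0)=2v$, $S(0,2)=2v'$ and $S(\bar\xi)=w$.

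Take $T$ from Lemma 4.2 with $\|T-S\|\le\min\{\delta,t_0\}$ on $|\xi|\le2$. On $D=\mathbb R^2\times(0,\infty)\times\mathbb R$, define
$$h(\xi,\rho,s)=\rho T(\xi/\rho)+(1-s)_+w,\qquad\bar q=(\bar\xi,1,0).$$
The first term is the perspective of $T$, so $h$ is $K$-convex. It is nonincreasing in $s$, and also in $\rho$ because $T(0)=0$.

For $n\ge3$, let $D_n=[-n,n]^2\times[1/n,n]\times[-n,n]$. For $x\in[0,n-1]^2$ and $\bar q+z\in D_n$, put
$$F(x)=V,\qquad G(x)=\{(0,0,x_1,x_2)\},\qquad H(z)=\{h(\bar q+z)-h(\bar q)+L_n(z_1+z_2)e\}.$$
Order $Z$ by $Z_+=\mathbb R_+^2\times\mathbb R_-^2$. Since $h$ is Lipschitz on $D_n$, a large $L_n$ makes $H$ nondecreasing on its domain. That domain is an order interval containing $\operatorname{Im}G$, so (A1) holds. Lemma 2.4 gives (A2)–(A4).

The term with $L_n$ vanishes on $\operatorname{Im}G$. Thus the values of $H\circ G$ lie in $[-h(\bar q),0]$, where $h(\bar q)=T(\bar\xi)+w\le3e$. Since $\langle p^*,h(\bar q)\rangle\le\delta$, we have $p^*\ge-\delta$ on $\operatorname{Im}\Phi$. Hence $0\in\partial^w_{\delta e}\Phi$.

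**Step 3: passage to the limit.** Suppose that $t_0e$ splits for every $n$. The sets in (2.1) have convex union, so some $p_n\in\Delta$ separates it from $-\operatorname{int}K$. Remove the $L_n$ term from the splitting minorant and undo the translation. This gives an affine map that is at most $h$ on $D_n$ and at least $h(\bar q)-t_0e$ at $\bar q$.

These affine maps form a bounded sequence, since $\bar q\in\operatorname{int}D_3$. Along a subsequence we obtain limits $p\in\Delta$ and $a(\xi,\rho,s)=A\xi+\rho a_1+sa_2+a_0$ with
$$a\le h\ \text{ on }D,\qquad a(\bar q)\ge h(\bar q)-t_0e,\tag{4.3}$$
$$\langle p,y+a(\bar\xi,\rho,s)-h(\bar q)\rangle\ge-t_0\qquad(y\in V,\ \rho\ge1,\ s\ge0).\tag{4.4}$$
Taking $(\rho,s)=(1,0)$ in (4.4) shows that $p\ge-t_0$ on $V$. Letting $\rho$ or $s$ tend to infinity shows that $\langle p,a_1\rangle\ge0$ and $\langle p,a_2\rangle\ge0$.

**Step 4: $p$ exposes the ray $\mathbb R_+w$.** Letting $s\to\pm\infty$ in $a\le h$ gives $0\le-a_2\le w$. As the ray is extreme, $a_2=-\lambda w$ with $\lambda\ge0$. Comparing $s=0$ and $s=1$ in (4.3) gives $(1-\lambda)w\le t_0e$. By (4.2), $1-\lambda\le t_0\mu(e)<1$, so $\lambda>0$. Since $\langle p,a_2\rangle\ge0$, we get $p\in\Delta_w$. By the choice of $\theta$, the functional $p$ satisfies (4.1).

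**Step 5: contradiction.** Put $Q(\xi)=A\xi+a_1$. At the point $(\rho\xi,\rho,0)$, the inequality $a\le h$ reads
$$\rho Q(\xi)+a_0\le\rho T(\xi)+w.$$
Letting $\rho\to\infty$ gives $Q\le T$, and letting $\rho\to0$ gives $a_0\le w$. By (4.3),
$$Q(\bar\xi)\ge T(\bar\xi)-t_0e\ge w-\theta e.\tag{4.5}$$

Near the origin $Q\le T=0$, while $\langle p,Q(0)\rangle\ge0$. So the affine function $p\circ Q$ vanishes identically. By (4.1), $Q$ takes values in $\mathbb Rw$ near the origin, and therefore everywhere.

Write $Q(2,0)=2\alpha w$ and $Q(0,2)=2\alpha'w$, so that $Q(\bar\xi)=(\alpha+\alpha')w$. From $Q\le T$ and (4.5),
$$\alpha\le\mu(v+\theta e),\qquad\alpha'\le\mu(v'+\theta e),\qquad1-\alpha-\alpha'\le\theta\mu(e).$$
Adding these inequalities contradicts (4.2). Thus $t_0e$ fails to split for some $n$.

For the last assertion, use the construction with $\delta/M$ in place of $\delta$, and multiply $F$ and $H$ by $M$. ∎

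Together with Theorem 3.1, this characterizes the simplicial cones.

**Corollary 4.1.** *For each $M>0$, we have $\lim_{\delta\downarrow0}\omega(\delta,M)=0$ if and only if $K$ is simplicial.*

**Remark 4.1.** The lower bounds of Theorems 3.1 and 4.1 also apply to the proper Pareto rule of [4]. In those examples $\operatorname{Im}\Phi$ is bounded. Moving the separating functional slightly into $\operatorname{int}K^*$ therefore makes $0$ a proper $\delta'e$-subgradient for any $\delta'>\delta$. Moreover, every proper splitting is a weak one.

## 5. The lossless case and constrained SVOPs

The need to enlarge the tolerance is not confined to specially constructed outer mappings.

**Theorem 5.1.** *Let $D\subset Z=\mathbb R^k$ be convex, with $0\in\operatorname{int}D$. Let $h:D\to Y$ be continuous and $K$-convex, with $h(0)=0$. Suppose that $H=\{h\}$, empty outside $D$, is nondecreasing on $Z$ and satisfies (A3). The following are equivalent.*

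(a) *In every admissible system with this $H$, each $\varepsilon\in K$ with $0\in\partial^w_\varepsilon\Phi$ splits.*

(b) *$h(sz)=sh(z)$ for all $z\in D$ and $s\in[0,1]$.*

*Proof.* Assume (b), and let $U$ be a small ball about $0$. By homogeneity, $\mathcal T(U)$ consists of linear maps, and at each point of $D$ some member equals $h$. Lemmas 2.1 and 2.4(ii), with $S=\Omega\cap(Y\times D)$, give a linear minorant satisfying the hypothesis of Lemma 2.3. This proves (a).

Suppose that (b) fails. By continuity, $\psi(x)=h(xz)$ is nonlinear on $[0,1]$ for some $z\in\operatorname{int}D$. Then $\psi(x)/x$ is locally Lipschitz and nonconstant on $(0,1]$. So at some differentiability point $\tau\in(0,1)$,
$$E:=\tau\psi'(\tau)-\psi(\tau)\in K\setminus\{0\}.$$
Fix $p\in\Delta\cap\operatorname{int}K^*$. Since $m\ge2$, there is $\varepsilon\in\operatorname{int}K$ with $\varepsilon\ne E$ and $\langle p,\varepsilon\rangle=\langle p,E\rangle$. For $x\in[0,1]$, put
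$$G(x)=\{xz\},\qquad F(x)=-x\psi'(\tau)+\ker p.$$
This system is admissible. Since $\psi(x)-x\psi'(\tau)\ge-E$, we have $0\in\partial^w_\varepsilon\Phi$.

If a minorant $a$ splits $\varepsilon$, then (2.1) at $x=\tau$ gives $\langle p,a(\tau z)\rangle\ge\langle p,\psi(\tau)\rangle$. As $p$ is strictly positive, $a(\tau z)=\psi(\tau)$. Thus $x\mapsto a(xz)$ is the tangent to $\psi$ at $\tau$, and the gap of $a$ is $E$. Now $\varepsilon-E\in K\cap\ker p=\{0\}$, a contradiction. ∎

Indicator mappings also incur no loss, even at boundary points. So the obstructions above do not affect the multiplier rule [4, Theorem 4.1] for set-valued optimization problems (SVOPs) under Slater's condition. The following statement is essentially scalar Lagrange duality.

**Proposition 5.1.** *Let $C\subset X$ be convex, let $G(C\cap\operatorname{dom}F)$ meet $-\operatorname{int}Z_+$, and let $\varepsilon\in K$. Let $(\bar x,\bar y)$ be weakly $\varepsilon$-efficient for*
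$$\text{Minimize }F(x)\quad\text{subject to }x\in C,\ \ G(x)\cap-Z_+\ne\emptyset.$$
*For each $\bar z\in G(\bar x)\cap-Z_+$, there are $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$ and a positive continuous linear operator $A:Z\to Y$ such that $-\varepsilon_2\le A\bar z\le0$ and $(\bar x,\bar y+A\bar z)$ is weakly $\varepsilon_1$-efficient for $F+A\circ G$ on $C$.*

*Proof.* Restrict $F$ to $C$, and let $H=\{0\}$ on $-Z_+$. Then (A1) and (A2) hold. After translation, the zero map is a minorant with zero gap, so Lemmas 2.1 and 2.3 show that $\varepsilon$ splits. The resulting operator satisfies $A(z-\bar z)\le\varepsilon_2$ for all $z\in-Z_+$. Hence $A$ is positive and $-\varepsilon_2\le A\bar z\le0$. ∎
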